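# Correlation Clustering with Offsets: Tight Bounds via Subset Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correlation clustering with at most $k$ clusters is the case $z=0$ of MAX-2-LIN-MOD-$k$, whose constraints are $y_u-y_v\equiv z$ and $y_u-y_v\not\equiv z\pmod k$. Swamy [20] contrasted his constant-factor approximation for this case with the guarantee for the general problem, which decays with $k$. We ask what lies in between: *how well can one do when the right-hand sides come from a prescribed set $Z\subseteq\mathbb Z_k$?*

For nearly satisfiable systems we answer this for every $k$ and $Z$. Let $N_Z(m)$ be the largest number of distinct subset sums of a sequence of $m$ elements of $Z$. Suppose that all but an $\epsilon$ fraction of the equations can be satisfied, and let $m=\lceil1/\epsilon\rceil$. The best polynomial-time guarantee on the violated fraction is
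$$\Theta\Bigl(\sqrt{\epsilon\log N_Z(m)}\Bigr).$$
With inequations and $k\ge3$ it is $\Theta\bigl(1/k+\sqrt{\epsilon\log(mN_Z(m))}\bigr)$.

We also show that for $|Z|\ge2$ the best approximation ratio lies between $\Omega(1/|Z|)$ and $O(\log|Z|/|Z|)$, whatever the modulus. Both ends are attained. The trivial ratio of order $1/|Z|$ can be beaten by an unbounded factor exactly when all large subsets of $Z$ contain large sumsets. All constants are absolute, and the hardness results assume the Unique Games Conjecture.

**Applications and Related Work.** An offset lets an edge record how far apart the clusters of its endpoints should be. For example, $Z=\{1\}$ asks for a layering of a directed graph in which most arcs advance one layer. Here the offsets are few, but $k$ may be huge. For equations, with $2\le s\le m$ and $k$ sufficiently large, our results give the following.

| $Z$ | Violated fraction | Approximation ratio |
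|---|---|---|
| $\{1\}$ | $\Theta(\sqrt{\epsilon\log(1/\epsilon)})$ | $\Theta(1)$ |
| $\{1,\dots,s\}$ | $\Theta(\sqrt{\epsilon\log(s/\epsilon)})$ | $\Theta(\log s/s)$ |
| $\{1,b,\dots,b^{s-1}\}$, $b>m$ | $\Theta(\sqrt{\epsilon s\log(1+m/s)})$ | $\Theta(1/s)$ |

Earlier work concerns the two extremes. For $Z=\{0\}$, García-Soriano and Miyauchi [5] recently raised Swamy's ratio for unrestricted clustering from 0.7666 to 0.7818, and proved Unique Games hardness beyond 0.802.

For $Z=\mathbb Z_k$, Andersson, Engebretsen and Håstad [1] beat the ratio $1/k$. Charikar, Makarychev and Makarychev [2] violate an $O(\sqrt{\epsilon\log k})$ fraction of the equations, and Kindler, Kolla and Trevisan [10] achieve ratio $\Omega(\log k/k)$. The last two bounds are optimal by Khot, Kindler, Mossel and O'Donnell [9]; see [16] for large moduli. They become vacuous as $k$ grows. Since $N_{\mathbb Z_k}(m)=\min(2^m,k)$, our formula contains the bound of [2, 9] as a special case. Raghavendra [18] gives an optimal algorithm for each fixed $(k,Z)$, but his theorem does not say how its performance depends on $Z$. We know of no earlier study of that dependence.

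**Our Techniques.** We round a semidefinite relaxation by taking the largest of several Gaussians, in the spirit of Frieze and Jerrum [4]. Like Swamy, we use only a few of the $k$ labels. The labels now have to form a set that is almost invariant under translation by $Z$, and we find one among sets of subset sums.

The main step in the lower bound is a converse. Every set of size at most $N_Z(m)^{1/100}$ has a large boundary in a suitably weighted Cayley graph of $Z$. We feed this into the reduction of [9], used without folding.

## 1 Problem Description

Fix $k\ge2$ and a nonempty set $Z\subseteq\mathbb Z_k$. An instance of $\mathrm{LIN}(k,Z)$ consists of equations $y_u-y_v=z$ over $\mathbb Z_k$ with $z\in Z$. In $\mathrm{LIN}^{\ne}(k,Z)$ we also allow inequations $y_u-y_v\ne z$ with $z\in Z\cup\{0\}$. Thus $\mathrm{LIN}^{\ne}(k,\{0\})$ is the $k$-clustering problem of [20]. Constraints have weights $w_e\ge0$ summing to 1, and $OPT$ is the largest weight that can be satisfied.

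Let $0<\epsilon\le1/2$. The *loss* of a randomized algorithm is the supremum of its expected violated weight over instances with $OPT\ge1-\epsilon$. The *optimal* loss and ratio are the infimum and supremum over polynomial-time algorithms, for fixed $k,Z,\epsilon$. Hardness statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and the Unique Games Conjecture [8], of which a proof has been announced [17].

Logarithms are to base 2. In the definition of $N_Z(m)$, repetitions are allowed and the empty sum counts. We write
$$m=\lceil1/\epsilon\rceil,\qquad L=\log N_Z(m),\qquad\lambda=\sqrt{L/m}.$$
Then $1/m\le\epsilon\le2/m$ and $\lambda\le1$. For nonempty $A\subseteq\mathbb Z_k$, let $\Phi_z(A)=|(A+z)\setminus A|/|A|$.

**1.1 A Semidefinite Program.** An assignment $y$ can be encoded by the standard basis vectors $x_{v,a}=e_{a-y_v}\in\mathbb R^k$, for $a\in\mathbb Z_k$. Then $x_{u,z}\cdot x_{v,0}$ indicates whether $y_u-y_v=z$. Put $\epsilon_e=1-x_{u,z}\cdot x_{v,0}$ if $e$ is an equation, and $\epsilon_e=x_{u,z}\cdot x_{v,0}$ if it is an inequation. We use the following form of the relaxation of [1].

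$$\begin{aligned}\min\ \ &\textstyle\sum_e w_e\epsilon_e&&\text{(SP)}\\ \text{s.t.}\ \ &\{x_{v,a}\}_{a\in\mathbb Z_k}\text{ is orthonormal}&&\text{for all }v\\ &x_{u,a}\cdot x_{v,b}=x_{u,a+1}\cdot x_{v,b+1}\ge0&&\text{for all }u,v,a,b\\ &\textstyle\sum_b x_{u,0}\cdot x_{v,b}=1&&\text{for all }u,v.\end{aligned}$$

**1.2 Gaussian Inequalities.** Let $X,Y$ be standard normals with correlation $\rho$. Define $\Gamma_\rho(p,q)=\Pr[X>a,\,Y>b]$, where $\Pr[X>a]=p$ and $\Pr[Y>b]=q$. We use four standard facts.

- **(G1)** For $0\le\rho\le1$, $\Gamma_\rho(p,q)\le\min(p,q)$. Also $2\Gamma_\rho(p,q)\le\Gamma_\rho(p,p)+\Gamma_\rho(q,q)$, because the noise operator is positive semidefinite.
- **(G2)** For $0\le\rho\le1$, $\Gamma_\rho(p,q)\le(pq)^{1/(1+\rho)}$. For $0\le\rho<1$, $\Gamma_{-\rho}(p,q)\ge(pq)^{1/(1-\rho)}$. These follow from hypercontractivity and its reverse form [15].
- **(G3)** If the covariances of a centered Gaussian vector increase while its variances stay fixed, the probability that all coordinates are positive does not decrease (Slepian [19]).
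- **(G4)** Let $X,Y$ be jointly Gaussian standard vectors with $\mathrm E[X_aY_b]=\cos\theta\cdot1_{a=b}$, where $0\le\theta\le\pi/2$. If a polyhedron $E$ has Gaussian surface area $\gamma^+(E)$, then $\Pr[X\in E,\,Y\notin E]\le\theta\gamma^+(E)/\sqrt{2\pi}$ (Ledoux [13]).

## 2 The Algorithm

We first choose the labels. Start with $A_0=\{0\}$. For $j=1,\dots,m$, pick $z_j\in Z$ maximizing $\Phi_{z_j}(A_{j-1})$, and set $A_j=A_{j-1}\cup(A_{j-1}+z_j)$. Let $A$ be the set among $A_0,\dots,A_{m-1}$ for which $\max_{z\in Z}\Phi_z$ is least, and let $n=|A|$.

Next we find a solution of (SP) of value at most $2\epsilon$. We draw a standard Gaussian vector $g$ and output
$$y_v=\arg\max_{a\in A}\ g\cdot x_{v,a}.$$
The running time is polynomial in the instance size, $k$ and $1/\epsilon$.

**Analysis.** The first lemma is a finite version of the familiar argument that slow growth yields Følner sets.

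**LEMMA 2.1.** *We have $\log n\le L$, and $\Phi_z(A)\le\lambda^2$ for all $z\in Z$.*

*Proof.* The set $A_m\supseteq A$ consists of the subset sums of $z_1,\dots,z_m$. Since $\log(1+x)\ge x$ on $[0,1]$,
$$L\ge\log|A_m|=\sum_j\log\bigl(1+\Phi_{z_j}(A_{j-1})\bigr)\ge m\max_{z\in Z}\Phi_z(A).\qquad∎$$

Fix a constraint $e$ on $u,v$ with right-hand side $z$. Let $X_a=g\cdot x_{u,a+z}$ and $Y_a=g\cdot x_{v,a}$. Each of $X,Y$ is a standard Gaussian vector. The matrix $\pi_{ab}=\mathrm E[X_aY_b]$ is doubly stochastic, with all diagonal entries equal to $x_{u,z}\cdot x_{v,0}$. Moreover,
$$\mathrm E[(X_a-X_b)(Y_a-Y_c)]=\pi_{aa}-\pi_{ac}-\pi_{ba}+\pi_{bc}.\tag{2.1}$$
We have $y_u-y_v=z$ exactly when the maximizer of $X$ on $A-z$ equals the maximizer of $Y$ on $A$. Let $C=A\cap(A-z)$.

**LEMMA 2.2.** *An equation is violated with probability at most $2\Phi_z(A)+2\sqrt{\epsilon_e\log n}$.*

*Proof.* Each maximizer falls outside $C$ with probability $\Phi_z(A)$. It remains to bound by $2\sqrt{\epsilon_e\log n}$ the probability that $X$ and $Y$ have different maximizers on $C$. We may assume that $|C|\ge2$ and $\epsilon_e\le1/3$.

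Off-diagonal entries of $\pi$ lie in $[0,\epsilon_e]$. So for $b,c\ne a$, (2.1) is at least $(1-3\epsilon_e)(1+1_{b=c})$. By (G3), the probability that $a$ maximizes both vectors does not increase if we replace $\pi$ by $\cos\theta\cdot I$, where $\cos\theta=1-3\epsilon_e$. We make this replacement.

Let $E_a\subseteq\mathbb R^C$ be the cone on which coordinate $a$ is largest. Its facets have inner normals $(e_a-e_b)/\sqrt2$, so the divergence theorem gives $\gamma^+(E_a)=\sqrt2\,\mathrm E[X_a1_{X\in E_a}]$. Hence
$$\sum_a\gamma^+(E_a)=\sqrt2\,\mathrm E\max_{a\in C}X_a\le2\sqrt{\ln n}.$$
By (G4), the maximizers differ with probability at most $\theta\sqrt{2\ln n/\pi}$. The bound follows from $\theta\le\frac\pi2\sqrt{3\epsilon_e}$. ∎

**LEMMA 2.3.** *An inequation is violated with probability at most $8/n+\epsilon_e\log n$.*

*Proof.* Put $r=\epsilon_e$. We may assume that $n\ge2$ and $r\log n\le1$. Fix $a\in C$, and replace the pair $(X_a,Y_a)$ by a copy independent of the other coordinates. This deletes the two negative terms of (2.1). By (G3), it does not decrease the probability that $a$ is both maximizers.

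That probability is now $\mathrm E\,\Gamma_r(P,Q)$, where $P$ and $Q$ are the Gaussian tail probabilities at the largest competitors of $X_a$ and $Y_a$. Each is distributed as the minimum of $n-1$ independent uniform variables, so $\mathrm EP^2=\mathrm EQ^2\le2/n^2$. By (G2), Jensen and Cauchy–Schwarz,
$$\mathrm E\,\Gamma_r(P,Q)\le(2/n^2)^{1/(1+r)}\le2n^{2r-2}\le8/n^2.$$
Now sum over $a\in C$. ∎

**THEOREM 2.1.** *The algorithm has loss at most $6\lambda$ on $\mathrm{LIN}(k,Z)$. When run with $Z\cup\{1\}$ in place of $Z$, it has loss $O\bigl(1/k+\sqrt{\epsilon\log(mN_Z(m))}\bigr)$ on $\mathrm{LIN}^{\ne}(k,Z)$.*

*Proof.* By Lemmas 2.1 and 2.2 and concavity, the first loss is at most $2\lambda^2+2\sqrt{2\epsilon L}\le6\lambda$.

For the second, let $\lambda'\le1$ be the value of $\lambda$ for $Z\cup\{1\}$. Either $A=\mathbb Z_k$ or $1/n\le\Phi_1(A)\le\lambda'^2$. So by Lemma 2.3, the inequations add at most $8/k+12\lambda'^2$ to the loss $6\lambda'$. Finally, $N_{Z\cup\{1\}}(m)\le(m+1)N_Z(m)$. ∎

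## 3 A Matching Lower Bound

**3.1 Small Sets Expand.** For a distribution $\mu$ on $\mathbb Z_k$, let $\partial_z\mu$ be $\mu$ minus its translate by $z$. Norms are $\ell_1$ norms. Note that $\|\partial_{jz}\mu\|\le j\|\partial_z\mu\|$ for integers $j\ge0$, and that $\|\partial_z\mu\|=2\Phi_z(A)$ if $\mu$ is uniform on $A$.

Call a *randomly chosen* distribution $\mu$ *$(M,\delta)$-smooth* if its support always has at most $M$ elements and $\mathrm E\|\partial_z\mu\|\le\delta$ for every $z\in Z$. We first show that smoothness can be amplified at a polynomial cost in the support.

**LEMMA 3.1.** *If an $(M,\delta)$-smooth distribution exists and $0<\delta\le1/200$, then an $(M^3,\delta^{\sqrt2})$-smooth one exists.*

*Proof.* Take independent copies $\mu_1,\mu_2,\mu_3$, and let $q=\lceil\delta^{-1/2}\rceil$. Let $\mu_3'$ be the image of $\mu_3$ under $a\mapsto qa$. The convolution $\mu^*=\mu_1*\mu_2*\mu_3'$ has support of size at most $M^3$.

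Fix $z\in Z$, and let $\omega$ be the law of $jz$ for $j$ uniform in $\{0,\dots,q-1\}$. Then
$$\partial_z\mu^*=(\mu_1-\omega*\mu_1)*\partial_z\mu_2*\mu_3'+\mu_1*\mu_2*\partial_z(\omega*\mu_3').$$
Here $\|\mu_1-\omega*\mu_1\|\le\frac{q-1}2\|\partial_z\mu_1\|$. By telescoping, $\partial_z(\omega*\mu_3')=\frac1q\partial_{qz}\mu_3'$, which has norm at most $\frac1q\|\partial_z\mu_3\|$. Independence now gives
$$\mathrm E\|\partial_z\mu^*\|\le\tfrac{q-1}2\delta^2+\delta/q\le\tfrac32\delta^{3/2}\le\delta^{\sqrt2}.\qquad∎$$

The next proof counts subset sums by adding noise to their coefficients, an idea used in [14, 6]. The bound on entropy increments goes back to [7].

**LEMMA 3.2.** *If an $(M,\delta)$-smooth distribution exists and $0<\delta\le1$, then $L\le\log M+2m\sqrt\delta$.*

*Proof.* Take $z_1,\dots,z_m\in Z$ with $2^L$ subset sums. Choose a random $\eta\in\{0,1\}^m$ so that $Y=\sum_i\eta_iz_i$ is uniform on these sums. Fix an outcome $\mu$ with $\sum_i\|\partial_{z_i}\mu\|\le m\delta$, and let $X\sim\mu$.

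Let $K$ be a power of 2 with $\delta^{-1/2}\le K<2\delta^{-1/2}$. Let $J$ be uniform on $\{0,\dots,K-1\}^m$, and put $W=\sum_iJ_iz_i$. Take $\eta,X,J$ independent. By data processing,
$$L=H(Y)\le H(Y+W)=H(W)+I(Y;Y+W)\le H(X+W)+I(\eta;\eta+J).$$
For the last term, subadditivity of entropy gives
$$I(\eta;\eta+J)=H(\eta+J)-H(J)\le\sum_iI(\eta_i;\eta_i+J_i)\le m/K.$$
The final inequality holds because the integer $\eta_i+J_i$ reveals nothing about $\eta_i$ unless it equals $0$ or $K$, which has probability $1/K$.

To bound $H(X+W)$, expand each $J_i$ in binary. Then $W$ is a sum of terms $\xi a$, with independent fair bits $\xi$ and $a=2^jz_i$ for $0\le j<\log K$. Add these terms to $X$ one at a time. If $W'$ is the sum of the earlier terms, the next one raises the entropy by
$$I(\xi;X+W'+\xi a)\le I(\xi;X+\xi a)\le\tfrac12\|\partial_a\mu\|\le2^{j-1}\|\partial_{z_i}\mu\|.$$
The middle step bounds Jensen–Shannon divergence by total variation distance. Summing gives $H(X+W)\le\log M+Km\delta/2$. The lemma follows from the choice of $K$. ∎

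**LEMMA 3.3.** *If $Z\ne\{0\}$, there is a distribution $\nu$ on $Z$ such that every nonempty $A$ with $|A|\le2^{L/100}$ satisfies $\sum_z\nu(z)\Phi_z(A)\ge\lambda/400$.*

*Proof.* Suppose not. By the minimax theorem there is a random set $A$ of size at most $2^{L/100}$ with $\mathrm E\,\Phi_z(A)\le\lambda/400$ for all $z\in Z$. The uniform distribution on $A$ is $(2^{L/100},\delta)$-smooth for $\delta=\lambda/200$.

Four applications of Lemma 3.1 give a $(2^{81L/100},\delta^4)$-smooth distribution. Lemma 3.2 then yields
$$L\le0.81L+2m\delta^2=0.81L+L/20000.$$
This is impossible, since $L\ge1$. ∎

**3.2 The Reduction.** For distributions $\nu$ on $Z$ and $\mu$ on $\mathbb Z_k$, and for $0<\rho<1$, define
$$S(\mu)=\sum_z\nu(z)\sum_a\Gamma_\rho(\mu_{a+z},\mu_a),\qquad D(\mu)=\sum_a\Gamma_{-1/(k-1)}(\mu_a,\mu_a).$$

Let $\mathrm{Inf}_i^{\le d}(f)$ denote the degree-$d$ influence of coordinate $i$ on $f:\mathbb Z_k^R\to[0,1]$. It is convex in $f$ and at most 1, and its sum over $i$ is at most $d$. We need the following theorem of Dinur, Mossel and Regev [3, Theorem 3.1].

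*Let $T$ be a symmetric Markov operator on $\mathbb Z_k$ whose nontrivial eigenvalues have maximum modulus $r<1$. For every $\gamma'>0$ there are $\tau>0$ and $d$, independent of $R$, with the following property. If $f,f':\mathbb Z_k^R\to[0,1]$ satisfy $\min(\mathrm{Inf}_i^{\le d}f,\mathrm{Inf}_i^{\le d}f')<\tau$ for all $i$, then*
$$\Gamma_{-r}(\mathrm Ef,\mathrm Ef')-\gamma'\le\langle f,T^{\otimes R}f'\rangle\le\Gamma_r(\mathrm Ef,\mathrm Ef')+\gamma'.$$

**LEMMA 3.4.** *Let $\beta=0$, or let $\beta=1/2$ and $k\ge3$. Put $S^*=\max_\mu\bigl[(1-\beta)S(\mu)+\beta(1-D(\mu))\bigr]$. For every $\gamma>0$ it is Unique Games hard to distinguish instances of $\mathrm{LIN}^{\ne}(k,Z)$ with $OPT\ge\rho-\gamma$ from those with $OPT\le S^*+\gamma$. If $\beta=0$, the instances have no inequations.*

*Proof.* Take a bipartite unique game with sides $U,V$ and label set $[R]$. A labeling $\ell$ satisfies the edge $uv$ if $\sigma_{uv}(\ell(v))=\ell(u)$. The conjecture says that for every $\zeta>0$ and suitable $R$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

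Create variables $y(v,x)$ for $v\in V$ and $x\in\mathbb Z_k^R$. To generate a constraint, choose $u\in U$ with probability proportional to its degree, two independent neighbors $v,v'$ of $u$, and a uniform $x$.

- With probability $1-\beta$, draw $z\sim\nu$, and form $x'$ by resampling each coordinate of $x$ independently with probability $1-\rho$. Output
$$y(v,(x+z\mathbf1)\circ\sigma_{uv})-y(v',x'\circ\sigma_{uv'})=z.$$
- With probability $\beta$, choose each $x_i'$ independently and uniformly from $\mathbb Z_k\setminus\{x_i\}$. Output
$$y(v,x\circ\sigma_{uv})-y(v',x'\circ\sigma_{uv'})\ne0.$$

The weight of a constraint is its probability; rounding to rationals costs arbitrarily little. If $\ell$ has value at least $1-\zeta$, then $y(v,x)=x_{\ell(v)}$ satisfies weight at least $\rho-2\zeta$.

Conversely, suppose that $y$ satisfies weight more than $S^*+\gamma$. Let $f_{v,a}$ be the indicator of $y(v,\cdot)=a$, and let $f_{u,a}(x)$ be the average of $f_{v,a}(x\circ\sigma_{uv})$ over the neighbors $v$ of $u$. Given $u$, the probabilities that an equation holds and that an inequation fails are
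$$\sum_z\nu(z)\sum_a\langle f_{u,a+z}(\cdot+z\mathbf1),T_1^{\otimes R}f_{u,a}\rangle\quad\text{and}\quad\sum_a\langle f_{u,a},T_2^{\otimes R}f_{u,a}\rangle.$$
Here $T_1$ and $T_2$ have nontrivial eigenvalues $\rho$ and $-1/(k-1)$, and $T_2$ is needed only when $\beta=1/2$.

Apply the cited theorem with $\gamma'=\gamma/2k$, and let $\mu_a=\mathrm Ef_{u,a}$. If $\mathrm{Inf}_i^{\le d}f_{u,a}<\tau$ for all $i,a$, the satisfied weight given $u$ is at most $S^*+\gamma/2$. So with probability at least $\gamma/2$ over $u$, some pair $i,a$ has influence at least $\tau$. Set $\ell(u)=i$ for such $u$.

By convexity, at least a $\tau/2$ fraction of the neighbors $v$ of such a $u$ have $\mathrm{Inf}^{\le d}_jf_{v,a}\ge\tau/2$ at $j=\sigma_{uv}^{-1}(i)$. Each $v$ has at most $2kd/\tau$ coordinates with such an influence on some $f_{v,b}$. Choose $\ell(v)$ at random among them. The expected value of $\ell$ is at least $\gamma\tau^2/(8kd)$, which exceeds $\zeta$ if $\zeta$ is small enough. ∎

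We also need a standard estimate.

**LEMMA 3.5.** *If $\rho=1-\epsilon/2$ and $0<p\le3/4$, then $p-\Gamma_\rho(p,p)=\Omega\bigl(p\min\{1,\sqrt{\epsilon\log(1/p)}\}\bigr)$.*

*Proof.* The left side is unchanged under $p\mapsto1-p$, so it suffices to treat $p\le1/2$. Let $\Pr[X>a]=p$, so that $a\ge0$. Write $Y=\rho X+\sigma X'$, where $X'$ is an independent standard normal and $\sigma^2=1-\rho^2\ge\epsilon/2$.

The left side equals $\Pr[X>a,\,Y\le a]$. This event occurs whenever $a<X\le a+\sigma$ and $X'\le-1$. The Gaussian hazard rate is increasing, and its value at $a$ is $h=\Omega(\sqrt{\log(1/p)})$ by the usual tail bounds. Hence $\Pr[a<X\le a+\sigma]\ge p(1-e^{-\sigma h})$, which gives the claim. ∎

**THEOREM 3.1.** *For all $k$, $Z$ and $0<\epsilon\le1/2$, the optimal loss for $\mathrm{LIN}(k,Z)$ is $\Theta(\sqrt{\epsilon\log N_Z(m)})$. For $k\ge3$, the optimal loss for $\mathrm{LIN}^{\ne}(k,Z)$ is $\Theta\bigl(1/k+\sqrt{\epsilon\log(mN_Z(m))}\bigr)$.*

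*Proof.* The upper bounds are Theorem 2.1. For the lower bounds, apply Lemma 3.4 with $\rho=1-\epsilon/2$ and small $\gamma$. Take $\nu$ from Lemma 3.3, or the point mass if $Z=\{0\}$. By (G1), every $\mu$ satisfies
$$1-S(\mu)\ge\sum_z\nu(z)\sum_a(\mu_a-\mu_{a+z})_+,\tag{3.1}$$
$$1-S(\mu)\ge\sum_a\bigl(\mu_a-\Gamma_\rho(\mu_a,\mu_a)\bigr).\tag{3.2}$$

We claim that $1-S(\mu)=\Omega(\lambda)$. This is trivial for $Z=\{0\}$. Otherwise let $M=\lfloor2^{L/100}\rfloor$ and $p_0=1/(M+1)$. Call a label $a$ *heavy* if $\mu_a\ge\frac32p_0$, and *light* otherwise.

For $p\ge p_0$, the level set $A_p=\{a:\mu_a>p\}$ has at most $M$ elements. So the right side of (3.1) equals
$$\int_0^1\sum_z\nu(z)\,|(A_p+z)\setminus A_p|\,dp\ \ge\ \frac\lambda{400}\sum_a(\mu_a-p_0)_+\ \ge\ \frac\lambda{1200}\,\mu(\text{heavy}).$$
A light label has $\mu_a\le3/4$ and $\log(1/\mu_a)\ge0.4\log(M+1)\ge L/250$. By Lemma 3.5, the right side of (3.2) is $\Omega(\lambda)\,\mu(\text{light})$. One of the two classes has mass at least $1/2$, which proves the claim. Taking $\beta=0$ gives the first statement.

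For the second, take $\beta=1/2$. We must bound $1-S(\mu)+D(\mu)$ from below, and we already know that it is $\Omega(\lambda)$. Let $\kappa=2(k-1)/(k-2)\le4$. By (G2) and convexity,
$$D(\mu)\ge\sum_a\mu_a^\kappa\ge k^{1-\kappa}\ge\frac1{9k}.$$
If some $\mu_a\ge\frac12m^{-1/16}$, then also $D(\mu)\ge m^{-1/4}/16=\Omega(\sqrt{\epsilon\log m})$. If there is no such $a$, then (3.2) and Lemma 3.5 give $1-S(\mu)=\Omega(\sqrt{\epsilon\log m})$. Averaging the three lower bounds completes the proof. ∎

## 4 The Approximation Ratio

We now drop the assumption that $OPT$ is near 1. Let $s=|Z|\ge2$. Define $t(Z)$ as the largest integer $t$ such that every $Z'\subseteq Z$ with $|Z'|\ge s/t$ contains a sumset $A+B$ with $|A|=|B|=t$. Thus $1\le t(Z)\le s$. A Sidon set, in which the sum of two elements determines them, has $t(Z)=1$.

Constraints with $u=v$ contribute equally to all assignments, so the algorithms set them aside. Fix an optimal assignment $y^*$. Let $w(z)$ be the weight of the equations with right-hand side $z$ that it satisfies, and let $W=\sum_zw(z)$.

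**LEMMA 4.1.** *Given nonempty $A,B\subseteq\mathbb Z_k$ of size at most $n$, where $n\ge2$, we can satisfy expected weight $\Omega(\log n/n^2)\sum_{a\in A,b\in B}w(a-b)$ in polynomial time.*

*Proof.* Mark each variable *left* or *right* at random. Keep the equations $y_u-y_v=z$ with $u$ left and $v$ right. Restrict left variables to $A$ and right variables to $B$. This is a binary constraint satisfaction problem with domains of size at most $n$, so it has an $\Omega(\log n/n)$-approximation [10].

We bound its optimum by correlated sampling, as in [11]. Draw independent uniform $h_1,h_2,\ldots\in\mathbb Z_k$. Give each variable $v$ the first value $y_v^*+h_j$ that lies in its domain. If $y_u^*-y_v^*=z$, then $u$ and $v$ use the same $j$ with probability at least $|A\cap(B+z)|/2n$, and in that case the equation holds. So the expected optimum is at least $\frac1{8n}\sum_{a,b}w(a-b)$. ∎

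For hardness we use a weighted form of the counting argument of Kővári, Sós and Turán [12].

**LEMMA 4.2.** *Suppose that $Z'$ contains no sumset $A+B$ with $|A|=|B|=h$, where $h\ge2$. If $\rho=1/(4h)$, then every distribution $\mu$ satisfies $\sum_{a-b\in Z'}\Gamma_\rho(\mu_a,\mu_b)\le12h$.*

*Proof.* Form a bipartite graph by joining $a$ to $b$ when $a-b\in Z'$. It contains no $K_{h,h}$. We bound the contribution of the edges with $\mu_a\ge\mu_b>0$; the opposite order is symmetric.

For $j\ge0$, let $B_j=\{b:2^{-j-1}<\mu_b\le2^{-j}\}$, $x=2^{(j+1)/(2h)}$ and $R=\lceil x\rceil$. Let $P$ be any set of at most $R$ labels $a$, and let $d(b)$ be the number of neighbors of $b$ in $P$. Any $h$ labels have at most $h-1$ common neighbors, so
$$\sum_b\binom{d(b)}h\le(h-1)\binom Rh\le\frac{2(h-1)}{h!}x^h\le x^h.$$
Since $d\le h-1+\binom dh$, we get
$$\sum_{b\in B_j}d(b)\mu_b\le F_j:=(h-1)\mu(B_j)+2^{(1-j)/2}.$$

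Sort the labels $a$ by decreasing mass, and cut the list into blocks of $R$. By (G1), the edges from the first block to $B_j$ contribute at most $F_j$. For the other edges into $B_j$, (G2) and $\mu_a\ge\mu_b$ give
$$\Gamma_\rho(\mu_a,\mu_b)\le(\mu_a\mu_b)^{1-\rho}\le x\mu_a\mu_b.$$
The largest mass in a later block is at most the average mass in the preceding block, so these largest masses sum to at most $1/R$. The later blocks therefore contribute at most $xF_j/R\le F_j$ in total.

Finally, $\sum_jF_j\le h+4$. Counting both orders, the whole sum is at most $4(h+4)\le12h$. ∎

**THEOREM 4.1.** *Let $t=t(Z)$. The optimal approximation ratio $\alpha$ for $\mathrm{LIN}(k,Z)$, and likewise for $\mathrm{LIN}^{\ne}(k,Z)$, satisfies*
$$\Omega\Bigl(\frac{\log2t}s\Bigr)\le\alpha\le O\Bigl(\frac{\min\{\log s,\ t^3\}}s\Bigr).$$
*If $|Z+Z|=O(s)$, as for an arithmetic progression, then $\alpha=\Theta(\log s/s)$.*

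*Proof.* We begin with the algorithms. A uniformly random assignment satisfies each inequation with probability at least $1/2$, so it suffices to approximate $W$. As $k$ is fixed, we can try all choices of the sets $Z',A,B$ below and keep the best outcome.

Let $Z'$ consist of the $\lceil s/t\rceil$ elements of $Z$ with the largest $w(z)$. Suppose first that $w(Z')\ge W/2$. Independently set each variable to $0$ or to a uniform element of $Z'$, with equal probability. This satisfies expected weight at least $w(Z')/(4|Z'|)\ge tW/(16s)$.

Otherwise $t\ge2$, and $w(z)\ge W/2s$ for all $z\in Z'$. By definition, $Z'$ contains a set $A-B$ with $|A|=|B|=t$. Lemma 4.1 then gives weight $\Omega(W\log t/s)$.

If $|Z+Z|=O(s)$, apply Lemma 4.1 with $A=Z+Z$ and $B=Z$ instead. Then $\sum_{a,b}w(a-b)\ge sW$, and we obtain weight $\Omega(W\log s/s)$.

For hardness, Lemma 3.4 with $\beta=0$ gives $\alpha\le\max_\mu S(\mu)/\rho$ for all $\nu$ and $\rho$. First let $\nu$ be uniform on $Z$. By (G2) and Young's convolution inequality,
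$$S(\mu)\le\sum_{a,b}\nu(a-b)(\mu_a\mu_b)^{1/(1+\rho)}\le\|\nu\|_{(1+\rho)/(2\rho)}\le s^{2\rho-1}.$$
Taking $\rho=1/(2\log s)$ gives $\alpha\le4\log s/s$.

Next let $h=t+1$. Some $Z'\subseteq Z$ with $|Z'|\ge s/h$ satisfies the hypothesis of Lemma 4.2. Taking $\nu$ uniform on $Z'$ and $\rho=1/(4h)$ gives $\alpha\le48h^2/|Z'|\le48h^3/s$. ∎

So along any family of pairs $(k,Z)$, a constant ratio such as Swamy's is possible exactly when $|Z|$ is bounded. The ratio is $\Theta(1/|Z|)$ exactly when $t(Z)$ is bounded. For general $Z$, Theorem 4.1 leaves a gap of at most $O(\log|Z|)$ in the ratio, which we have not closed.
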